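# ONE IDENTITY FOR HL-GAUSSIAN: A SHORT PROOF OF THE PROJECTION ERROR DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HL-Gaussian encodes a Bellman target as the histogram of a truncated Gaussian, and the mean of this histogram generally misses the target. The main theorem of *Adaptive HL-Gaussian* [AHL] splits the difference into a discretization error and a truncation error. Its proof treats three cases, combines a Taylor approximation with the midpoint rule, and relies on an empirical check. We give a short proof that sums over bin edges. A single identity covers every position of the target, monotonicity gives both truncation bounds, and integration by parts controls the remainder. The proof also quantifies the theorem's unspecified small constant: with $m$ bins of width $w=\beta\sigma$, it is below $0.054$ in absolute value whenever $6/(m-1)\le\beta\le2$. We correct one normalization in the statement and show that the correction is necessary.

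## 1 Introduction

Value functions can be trained by classification once each scalar target has been converted into a categorical distribution. HL-Gaussian (Imani & White, 2018) is an effective way to do this (Farebrother et al., 2024). However, the conversion moves the mean, by an amount that depends on the support interval. Theorem 3.1 of [AHL] describes this projection error, and its consequence, Theorem 3.2, motivates that paper's rule for adapting the support.

The original proof expands the error separately for a target in an inner bin, in a boundary bin, and outside the support. In the main case it rearranges a weighted sum of bin probabilities, approximates the resulting integrals by density values, and then approximates the sum of those values by another integral. The last approximation is justified empirically.

In this paper, we shorten the argument in two ways. (i) The index of a bin is the signed number of edges that separate it from the target. Integrating this count gives one identity for all three cases. (ii) The two integrals in the discretization term can be compared exactly, so neither approximation is needed. Only calculus is used, apart from the Fourier series of the periodized Gaussian, which sharpens a numerical constant. Section 3 states the results, and Appendix B contains the complete proofs.

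## 2 Preliminaries

**HL-Gaussian.** Divide $[v_{\min},v_{\max}]$ into $m$ bins of width $w$ with centers $z_1,\dots,z_m$. For a target $\mu\in\mathbb R$, let $Y\sim\mathcal N(\mu,\sigma^2)$, where $w=\beta\sigma$ and $\beta>0$. The normalizer, the histogram and the projection error are

$$
Z=\Pr(v_{\min}\le Y\le v_{\max}),\qquad p_i=\frac{\Pr(|Y-z_i|\le w/2)}{Z},\qquad \mathcal E=\sum_{i=1}^m p_iz_i-\mu .
$$

**Position of the Target.** Extend the bins over the whole line. Let $m_0$ be the center of the bin containing $\mu$, and put $\delta=\mu-m_0$ and $\chi=\mathbf 1_{\{v_{\min}\le\mu<v_{\max}\}}$. Define

$$
h=\Big\lfloor\frac{\min(|v_{\max}-\mu|,|\mu-v_{\min}|)}{w}\Big\rfloor,\qquad k=\Big\lfloor\frac{\max(|v_{\max}-\mu|,|\mu-v_{\min}|)}{w}\Big\rfloor .
$$

A target on an edge is assigned to the adjacent bin farther from the midpoint of the support, or to either bin if it is the midpoint. This agrees with the proof in [AHL], which uses left-closed bins and takes $v_{\max}$ to be the nearer endpoint. Remark 3 covers the opposite assignment.

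**Gaussian Masses.** Let $\varphi$ be the standard normal density and $F_{0,1}(x,y)=\int_x^y\varphi$. The variable $(Y-\mu)/w$ has density $g(x)=\beta\varphi(\beta x)$. We write

$$
G(x,y)=\int_x^y g=F_{0,1}(\beta x,\beta y),
$$

where the integral is oriented, so that $G(y,x)=-G(x,y)$.

## 3 Method

### 3.1 Decomposition of the Projection Error

The two theorems carry the same numbers as in [AHL].

**Theorem 3.1.** *For all $m\ge1$, $\beta>0$ and $\mu\in\mathbb R$, we have $\mathcal E=\mathcal E_{\mathrm{discretization}}+\mathcal E_{\mathrm{truncation}}$, where*

$$
\mathcal E_{\mathrm{discretization}}=\delta\left(\chi\,\frac{F_{0,1}(-\beta h,\beta h)+\varepsilon}{Z}-1\right), \tag{1}
$$

$$
(h+1)w\,\frac{F_{0,1}(-\beta(k+1),-\beta(h+1))}{Z}\le|\mathcal E_{\mathrm{truncation}}|\le kw\,\frac{F_{0,1}(-\beta k,-\beta h)}{Z}. \tag{2}
$$

*The remainder $\varepsilon$ vanishes if $h=0$, and always satisfies*

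$$
|\varepsilon|\le\beta^2/16+2\beta h\,\varphi(\beta k). \tag{3}
$$

*Moreover, $|\varepsilon|<0.054$ whenever $\beta\le2$ and $\beta(m-1)\ge6$.*

**Remark 1.** *The statement differs from the printed one in two respects. First, [AHL] writes $o(1)$ for $\varepsilon$, meaning a constant much smaller than 1 over an unspecified range of $\beta$. Its proof assumes $\beta\le2$. For its choice $m=51$, our range is $0.12\le\beta\le2$. Second, [AHL] prints the denominator as $2Z$. Its equations (21) and (31) use $2Z$ for the Gaussian mass of the support, which its equation (5) calls $Z$. Section 4 shows that $Z$ is the correct denominator.*

### 3.2 Dependence on the Support Interval

The refined estimates follow directly.

**Theorem 3.2.** *Let $m\ge2$ and $c_\beta=F_{0,1}(-\beta,\beta)$.*

*(i) If $\mu\in(v_{\min},v_{\max})$ and $h\ge1$, then*

$$
|\mathcal E_{\mathrm{discretization}}|\le\frac1{c_\beta}\left(\frac{2\varphi(\beta h)}{\beta h}+|\varepsilon|\right)|\delta|,\qquad |\mathcal E_{\mathrm{truncation}}|\le\frac m{c_\beta}\,\frac{\varphi(\beta h)}{\beta h}\,w .
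$$

*(ii) If $h=0$ or $\mu\notin(v_{\min},v_{\max})$, then*

$$
|\mathcal E_{\mathrm{discretization}}|=|\delta|,\qquad|\mathcal E_{\mathrm{truncation}}|\ge F_{0,1}(\beta,2\beta)\,(h+1)w .
$$

**Remark 2.** *In [AHL], part (i) is printed with equality signs and the rate $e^{-h^2}/h$, while the derivation gives upper bounds with the rate $e^{-\beta^2h^2/2}/h$ used here. Our bounds imply upper bounds of the printed form. This is immediate for $\beta\ge\sqrt2$. For smaller $\beta$, use $e^{-\beta^2h^2/2}\le C_{\beta,\eta}e^{-h^2}+\eta$ in the first bound, with $\eta>0$ as small as desired. In the second bound, whose constant may depend on $m$, use $h\le m/2$.*

> **Key Finding:** Each bin edge contributes the signed mass of the part of the support beyond it. For a target inside the support, the first $h$ edges on its two sides cancel in pairs, up to narrow strips and a one-sided tail. The strips produce the main term of (1). The tails and the unpaired edges give $k$ terms, which produce (2).

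## 4 Numerical Evaluation

This section illustrates the theorem and examines three details of its formulation. It uses the notation of Appendix B, and the proofs do not depend on it.

**A worked example.** Take the support $[0,4]$ with $m=4$, $\beta=1$ and $\mu=2.75$. Then $d=1/4$, $h=1$ and $k=2$. Summing directly over the bins gives $M\approx0.0349$. Our formulas give $T\approx0.1305$ and $\varepsilon\approx-0.0210$, and indeed $\frac14(0.6827-0.0210)-0.1305\approx0.0349$. The bounds (2) read approximately $0.0428\le T\le0.2718$.

**The denominator.** Let $m$ be odd, and place $\mu$ inside the central bin with $\delta\ne0$. Then $h=k$, so (2) forces the truncation error to vanish with either denominator. With $2Z$ in (1), the remainder would have to be $F_{0,1}(-\beta h,\beta h)+2\varepsilon$. This exceeds $0.88$ throughout our range of $\beta$.

**The range of $\beta$.** In the same configuration, $\varepsilon$ is uniquely determined by (1). If $\beta=1/h$ and $h\to\infty$, then (7) gives $\varepsilon\to-2\varphi(1)\approx-0.48$. Some restriction involving both $\beta$ and $m$ is therefore necessary.

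**The choice of split.** The statement in [AHL] specifies the two errors through (1) and (2). For an interior target off the edges, the split in its proof corresponds to replacing $hW(s)$ by $hW(t)$ in our $T$. Our argument for (2) applies to that split unchanged, but the remainder becomes $\rho_h-hG(h+s,h+t)/d$. The second term is lost in the reindexing after equation (20) of [AHL], and it need not be small: for $\beta=2/3$, $h=1$ and $d\to0$, this remainder is about $-0.31$. Our split moves the term to the far endpoint, where the density is small.

## 5 Conclusion and Future Work

Counting bin edges reduces the projection error theorem to one identity and one quadrature estimate, with explicit constants. The identity holds for every even density, and the truncation bounds need only that the density also be nonincreasing on $[0,\infty)$. Extending the theorem to other such smoothing distributions therefore requires only a replacement for Lemma B.1.

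## References

[AHL] *Adaptive HL-Gaussian: A Value Function Learning Method with Dynamic Support Adjustment.* Manuscript.

G. A. Anastassiou. Difference of general integral means. *Journal of Inequalities in Pure and Applied Mathematics*, 7(5), Article 185, 2006.

J.-Y. Chang, T. Osa, and T. Harada. Learning the supports for categorical critic in reinforcement learning. arXiv:2607.01880, 2026.

P. J. Davis and P. Rabinowitz. *Methods of Numerical Integration.* Academic Press, 1975.

J. Farebrother et al. Stop regressing: Training value functions via classification for scalable deep RL. *ICML*, 2024.

E. Imani and M. White. Improving regression performance with distributional losses. *ICML*, 2018.

E. Imani, K. Luedemann, S. Scholnick-Hughes, E. Elelimy, and M. White. Investigating the histogram loss in regression. *JMLR*, 27, 2026. arXiv:2402.13425.

S. Janson. Rounding of continuous random variables and oscillatory asymptotics. *Annals of Probability*, 34, 2006.

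M. Plaue and M. Gutzeit. Some explicit non-asymptotic error bounds for Sheppard's corrections to the mean and variance. arXiv:2612.12961, 2026.

E. M. Stein and R. Shakarchi. *Fourier Analysis: An Introduction.* Princeton University Press, 2003.

## A Related Work

**Bias of HL-Gaussian.** Imani et al. (2026) bound the discretization bias by $w/2$ when there is no truncation. Chang et al. (2026) relate the truncation bias to the lost mass $1-Z$ and use it to learn the support. The closest work is [AHL], which contains the only earlier argument for (1) and (2) that we know. The statements come from that paper, as do the ideas of pairing the two sides by symmetry and comparing shifted tail intervals. Our contribution is the common identity (5), the split (6), and the exact treatment of the remainder.

**Rounding and Quadrature.** The mean of a rounded random variable is a classical subject, going back to Sheppard and Fisher. Janson (2006) gives a Fourier treatment. Plaue & Gutzeit (2026) survey the history and obtain sharp bounds by integrating by parts against periodic Bernoulli functions. Their bound for general densities is uniform in the position of the grid, whereas (1) requires a remainder proportional to $\delta$. Our tools are standard. Counting edges is the tail-sum formula for an expectation, and Lemma B.1 is a Peano kernel argument (Davis & Rabinowitz, 1975). General comparisons of two integral means appear in Anastassiou (2006).

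## B Proofs

Throughout, put $d=\delta/w$, $s=\frac12-d$ and $t=\frac12+d$. Thus $s$ and $t$ are the distances, in bin widths, from $\mu$ to the right and left edges of its bin.

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *For $0<|d|\le\frac12$ and an integer $h\ge0$, let*

$$
\rho_h=\frac1d\sum_{j=0}^{h-1}G(j+s,j+t)-G(-h,h).
$$

*Then $|\rho_h|\le\beta^2/16$. If $\beta\le2$, then also $-0.015<\rho_h<0.054$.*

*Proof.* Since $\rho_h$ is even in $d$, assume $d>0$. Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and set

$$
K(x)=\|x\|^2-\frac{(\|x\|-s)_+^2}{2d}.
$$

Since $(\|x\|-s)_+\le2d\|x\|$, we have $0\le K(x)\le\min(x^2,\frac14)$. The function $K$ is $C^1$ and piecewise quadratic, with $K=K'=0$ at the integers and $K''=2-d^{-1}\mathbf 1_{\{\|x\|>s\}}$ almost everywhere. Integrating by parts twice gives

$$
\rho_h=-\int_0^hK''g=-\int_0^hKg''. \tag{4}
$$

Now $g''$ is negative on $[0,1/\beta)$ and positive on $(1/\beta,\infty)$. On each of these intervals, $|g''|$ has integral $\beta^2\varphi(1)<\beta^2/4$. Hence $|\rho_h|\le\beta^2/16$.

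For the numerical bounds, the same sign pattern shows that $-\int_0^rKg''$ first rises and then falls as $r$ grows. Therefore

$$
\min(0,\rho_\infty)\le\rho_h\le\int_0^{1/\beta}x^2|g''(x)|\,dx=\int_0^1y^2(1-y^2)\varphi(y)\,dy\le\tfrac2{15}\varphi(0)<0.054 .
$$

Since $g$ is even, $1+\rho_\infty$ is the average over $[s,t]$ of

$$
\sum_{j\in\mathbb Z}g(x+j)=1+2\sum_{n\ge1}e^{-2\pi^2n^2/\beta^2}\cos2\pi nx .
$$

This equality is Poisson summation for the Gaussian (Stein & Shakarchi, 2003, Chapter 5). For $\beta\le2$, it gives $|\rho_\infty|\le2/(e^{\pi^2/2}-1)<0.015$. $\square$

*Proof of Theorem 3.1.* Reflection changes the signs of $\mathcal E$ and $\delta$ and preserves $h,k,Z$. It changes $\chi$ only when $\mu$ is an endpoint, where $h=0$ and $\chi$ multiplies zero in (1). We may therefore assume that $\mu$ is at or above the midpoint of the support and that $0\le t<1$.

Put $A=|v_{\max}-\mu|/w$ and $B=(\mu-v_{\min})/w$. In the coordinate $x=(y-\mu)/w$, the support is $I=[-B,A]$ if $\chi=1$ and $I=[-B,-A]$ if $\chi=0$. The bin edges are $j+s$ and $-(j+t)$ for $j=0,1,\dots$. The endpoints of $I$ are edges, so $B=k+t$. Likewise, $A=h+s$ if $\chi=1$ and $t>0$, and $A=h+t$ otherwise.

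• **The identity.** The bin containing $x$ has center $m_0+wJ(x)$ in the original coordinate, where, away from the edges,

$$
J(x)=\sum_{j\ge0}\big(\mathbf 1_{\{x>j+s\}}-\mathbf 1_{\{x<-(j+t)\}}\big).
$$

Thus $\mathcal E=-\delta+wM/Z$ with $M=\int_IJg$. We integrate term by term, using that $g$ is even. A term with $j<h$ contributes

$$
G(j+s,A)-G(j+t,B)=G(j+s,j+t)-G(A,B)
$$

if $\chi=1$, and $-G(A,B)$ if $\chi=0$. A term with $h\le j<k$ contributes $-G(j+t,B)$, and later terms contribute nothing. Hence

$$
M=\chi\sum_{j=0}^{h-1}G(j+s,j+t)-hG(A,B)-\sum_{j=h}^{k-1}G(j+t,B). \tag{5}
$$

• **Truncation.** Let $W(u)=G(h+u,k+u)$. This is nonincreasing for $u\ge0$, because $g$ decreases on $[0,\infty)$. Define

$$
T=hW(A-h)+\sum_{j=h}^{k-1}G(j+t,B),\qquad\mathcal E_{\mathrm{truncation}}=-\frac{wT}{Z}. \tag{6}
$$

If $k=h$, then $T$ and $W$ vanish. Otherwise $T$ is a sum of $k$ nonnegative terms: $h$ copies of $W(A-h)$, then $W(t)$, then terms no larger than $W(t)$. Each is at most $W(0)$, and the first $h+1$ are at least $W(1)$. So $(h+1)W(1)\le T\le kW(0)$, which is (2).

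• **Discretization.** Let $B'=A+k-h$, so that $W(A-h)=G(A,B')$. By (5) and (6), the rest of the error is

$$
\mathcal E_{\mathrm{discretization}}=-\delta+\frac wZ\Big(\chi\sum_{j=0}^{h-1}G(j+s,j+t)-hG(B',B)\Big).
$$

Here $G(B',B)=G(k+s,k+t)$ if $\chi=1$ and $t>0$, and $G(B',B)=0$ otherwise. If any of $\chi,h,d$ is zero, the bracket vanishes and (1) holds with $\varepsilon=0$. Otherwise (1) holds with

$$
\varepsilon=\rho_h-\frac{hG(B',B)}d,\qquad 0\le\frac{hG(B',B)}d\le2hg(k), \tag{7}
$$

where the inequalities use $t-s=2d$. Lemma B.1 now gives (3).

Finally, suppose that $\beta\le2$ and $\beta(m-1)\ge6$. Since $k\ge\lfloor m/2\rfloor$, we have $\beta k\ge3$. Thus $2hg(k)\le2\beta k\,\varphi(\beta k)\le6\varphi(3)<0.027$, and (7) gives $-0.042<\varepsilon<0.054$. $\square$

### B.2 Proof of Theorem 3.2

*Proof.* Case (i). Here $I\supseteq[-h,h]$, so $Z\ge c_\beta$ and $0\le Z-G(-h,h)\le2G(h,\infty)$. Also $k\le m$, and

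$$
G(h,k)\le G(h,\infty)\le\int_{\beta h}^\infty\frac y{\beta h}\varphi(y)\,dy=\frac{\varphi(\beta h)}{\beta h}.
$$

Substituting into (1) and (2) gives both bounds.

Case (ii). Equation (1) gives $\mathcal E_{\mathrm{discretization}}=-\delta$. If $h=0$, then (2), with $k\ge1$ and $Z\le1$, gives $|\mathcal E_{\mathrm{truncation}}|\ge wG(1,2)$. If $h\ge1$, the target is outside the support and $W(A-h)=Z$. Then (6) gives $|\mathcal E_{\mathrm{truncation}}|\ge hw\ge(h+1)wG(1,2)$, since $G(1,2)<\frac12$. $\square$

**Remark 3.** For $m\ge3$, both theorems also hold when a target on an edge is assigned to the other bin. In that case $t=1$, $s=0$, $A=h$ and $B=B'=k$. Identity (5) is unchanged, and (6) gives $\varepsilon=\rho_h=0$ and $T\le kW(0)$. Only the lower bound on $T$ for $k>h$ needs attention.

If $k\ge h+3$, the sum in (6) contains $G(h+1,k)+G(h+2,k)$. This is at least $W(1)$, because $G(h+2,k)\ge G(k,k+1)$.

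If $k-h\in\{1,2\}$, then $m\ge3$ forces the target to be interior with $h\ge1$. Add $G(k,k+1)$ to $T$, which turns its term $G(h+1,k)$ into $W(1)$. Then (2) holds, and (1) holds with $\varepsilon=2G(k,k+1)\le2hg(k)$, which satisfies both bounds on the remainder. The proof of Theorem 3.2 is unchanged.
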